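# Regret Limits for Continuous Dueling Bandit with Sparse Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous dueling bandit, a learner minimizes a smooth, strongly convex cost over a convex body in $\mathbb R^d$ from noisy comparisons. Kumagai (2017) obtained regret $O(\sqrt{T\log T})$ on every body with comparisons that change all $d$ parameters at once. We determine how far this result extends when the two compared actions may differ in at most $k$ coordinates. For $k=1$, the minimax regret is $\Theta(\sqrt T)$ on axis-parallel boxes and $\Theta(T^{3/5})$ on every other convex body. For any $k$, a polytope has regret $\Theta(\sqrt T)$ if all its edges are $k$-sparse and $\Theta(T^{3/5})$ otherwise. For $2\le k<d$, bodies with $C^2$ boundary have regret $\Theta(\sqrt T)$, and rotated $\ell_p$ balls realize every exponent between $1/2$ and $3/5$. We also find the exact order in $(d,k,T)$ on the Euclidean ball and, for $k\le d/2$, on the worst well-rounded body. The optimization error, in contrast, has order $d^{3/2}/\sqrt{kT}$ on every well-rounded body, so optimal regret no longer yields optimal optimization. The upper and lower bounds match without logarithmic factors.

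## 1 Introduction

A user who cannot score a setting of a system can often say which of two settings is better. Yue and Joachims (2009) modeled parameter tuning from such answers as a dueling bandit. For a smooth, strongly convex cost on a convex body, Kumagai (2017) proved an $O(\sqrt{T\log T})$ regret bound and showed that the same algorithm is nearly optimal for minimizing the cost.

That algorithm shows the user two settings that differ in every parameter. It is often preferable to hold most parameters fixed within a comparison, as in the fitting of lenses. In the design of paired-comparison experiments, the number of attributes that differ is called the comparison depth (Graßhoff et al., 2003). The coordinate methods of Jamieson et al. (2012) and Matsui et al. (2014) have small depth, but Kumagai points out that they do not apply to a compact action space.

This raises the question of whether the $\sqrt T$ bound can be strengthened to use only comparisons of small depth. We show that in general it cannot. With one parameter per comparison, it fails on every convex body except a box. On a generically rotated cube, it fails even if the two actions need only share a single coordinate of the learner's choice.

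The reason is as follows. Suppose the optimum lies on a part of the boundary that is tilted against the axes. Locating it within distance $h$ takes about $h^{-4}$ comparisons of length $h$. An axis-parallel comparison of that length leaves the boundary by order $h$, so learning costs about $h^{-3}$. Not learning costs $Th^2$, and the two costs balance at $T^{3/5}$.

### 1.1 Problem Setup

Let $d\ge2$ and $1\le k\le d$. In round $t=1,\dots,T$, the learner chooses actions $a_t,a_t'$ in a known set $\mathcal A\subset\mathbb R^d$ and observes which one wins. Given the past, $a_t$ wins with probability $\sigma(f(a_t')-f(a_t))$, where $f$ is the cost function and $\sigma$ is the link function. After round $T$, the learner outputs an action $\hat a\in\mathcal A$.

**Definition 1.** A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. A duel $(a,a')$ is $k$-sparse if $a-a'$ is.

Every duel must be $k$-sparse. Movement between rounds is unrestricted, and $k=d$ is the original problem.

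Let $a^*$ minimize $f$, and put $\Delta(a)=f(a)-f(a^*)$. The *error* is $\mathbb E\Delta(\hat a)$, and the *regret* is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\Delta(a_t)+\Delta(a_t')\big).$$
Under the assumptions below, the regret measured in win probabilities lies between $l_0\mathrm{Reg}_T$ and $L_0\mathrm{Reg}_T$ (Kumagai, 2017, Lemma 12). All our results therefore hold for it as well.

### 1.2 Modeling Assumption

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $P_V$ for the orthogonal projection onto a subspace $V$.

**Assumption 1.** $\mathcal A$ is compact and convex, and $\rho\mathbb B\subset\mathcal A\subset\mathbb B$ with $\rho>0$.

Every convex body has this form after a translation and a dilation, neither of which affects sparsity.

**Assumption 2.** $f$ is twice continuously differentiable and $L$-Lipschitz on $\mathcal A$, with $\alpha I\preceq\nabla^2f\preceq\beta I$. The constants satisfy $0<\alpha<\beta$ and $L\ge2\beta$.

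The conditions $\alpha<\beta$ and $L\ge2\beta$ only ensure that the class is large enough for the lower bounds.

**Assumption 3.** $\sigma:\mathbb R\to[0,1]$ satisfies $\sigma(-s)=1-\sigma(s)$. On $[-2L,2L]$ it is twice differentiable, with $0<l_0\le\sigma'\le L_0$ and $|\sigma''|\le B_2$.

The logistic, Gaussian and suitably scaled linear links qualify. Our algorithm knows the constants but not $\sigma$. Our lower bounds hold for each fixed link, even if the learner knows it.

Let $R_T^*(\mathcal A,k)$ and $E_T^*(\mathcal A,k)$ be the minimax regret and the minimax error over the costs in Assumption 2. The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on the *model constants* $\rho,\alpha,\beta,L,l_0,L_0,B_2$. With a subscript $\mathcal A$, the factors may also depend on $\mathcal A$, and hence on $d$. They never depend on $T$.

**Definition 2.** Let $\gamma(z)=\inf\{r>0:z\in r\mathcal A\}$ and $1<p\le2$. The body $\mathcal A$ is *$p$-smooth* with constant $H$ if $\gamma$ is differentiable away from $0$ and
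$$\gamma(b+v)\le1+\langle\nabla\gamma(b),v\rangle+H\|v\|^p\qquad(b\in\partial\mathcal A,\ v\in\mathbb R^d).$$

Bodies with $C^2$ boundary are $2$-smooth, and $\mathbb B$ has $H=1/2$. The unit $\ell_p$ ball is $p$-smooth. To see this, combine $\|z\|_p\le1+(\|z\|_p^p-1)/p$ with the scalar inequality $|b+v|^p\le|b|^p+p\,\mathrm{sgn}(b)|b|^{p-1}v+2|v|^p$.

### 1.3 Related Work and Our Contributions

**Continuous dueling bandit:** Kumagai (2017) adapted the mirror descent method of Hazan and Levy (2014) to comparisons. The same paper derived an $\Omega(d/\sqrt T)$ error bound, and hence an $\Omega(d\sqrt T)$ regret bound, from Shamir (2013). Later work treats general links (Saha et al., 2022) and changing costs (Lu et al., 2026), with no sparsity requirement. To our knowledge, no lower bound stronger than Kumagai's was known for sparse duels in this model.

**Coordinate methods with comparisons:** For $\mathcal A=\mathbb R^d$ and noise of the order considered here, Jamieson et al. (2012) obtained error $\tilde O(d^{3/2}/\sqrt T)$ with $1$-sparse duels. Matsui et al. (2014) obtained $\tilde O(d^{5/2}/(k\sqrt T))$ with $k$-sparse duels. Their oracle need not have a link function, so it is more general than ours. Neither paper treats constraints in its upper bound, or regret.

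**Optimization with function values:** Separable perturbations of a quadratic, combined with Assouad's method, appear in Shamir (2013) and Akhavan et al. (2020). We use this device, placing the perturbation at the boundary and charging the information gained to the regret. Recent bounds for general convex costs (Rajaraman and Han, 2026; Bakhtiari et al., 2026) concern the power of $d$ in front of $\sqrt T$ under unrestricted queries.

**Partial monitoring:** Regret above $\sqrt T$ typically arises when only suboptimal actions are informative (Bartók et al., 2014). Kirschner et al. (2020, 2023) apply this principle to linear dueling bandits with restricted pairs, where the rates $\sqrt T$ and $T^{2/3}$ appear. Lattimore (2022) constructs games with intermediate exponents. Our lower bound follows the same principle, for a nonparametric class in which the shape of the body sets the exponent.

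**Sparse directions under constraints:** In noiseless optimization, it is known that search directions must conform to the boundary (Lewis and Torczon, 2000), and that blocks of $k$ coordinates suffice for $k-1$ linear constraints (Tseng and Yun, 2009). Our sampling of sparse tangent subspaces follows Necoara et al. (2017).

**Our contributions:**

- We determine the minimax regret of every convex body for $k=1$, and of every polytope for every $k$.
- We show that two coordinates restore $\sqrt T$ regret on smooth bodies, and that every exponent in $[1/2,3/5]$ occurs.
- We give matching bounds in $(d,k,T)$ for the ball and, when $k\le d/2$, for the worst body.
- We determine the minimax error on every body and, for $k=1$, its exact trade-off with regret.

## 2 Algorithm and Main Results

### 2.1 Mirror Descent with Sparse Exploration

One algorithm gives all the upper bounds. The geometry of $\mathcal A$ enters through an exploration rule.

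A *slack* is a continuous concave function $s:\mathcal A\to[0,\infty)$ with $s(0)=1$ that is continuously differentiable where $s<1$. Put $\mathcal A_\delta=(1-\delta^2)\mathcal A$. By concavity, every slack is at least $\delta^2$ on $\mathcal A_\delta$.

**Definition 3.** Fix slacks $s_1,\dots,s_m$, where $m=0$ is allowed. An *exploration rule* takes $\delta\in(0,1/2]$ and $x\in\mathcal A_\delta$, plays one random $k$-sparse duel $(a,a')$, and returns a vector
$$\hat g=g_0+\sum_{j:\,s_j(x)\le\delta/2}\xi_j\nabla s_j(x).$$
Let $\Lambda\ge0$ and $p\in[1,2]$. The rule has *price* $(\Lambda,p)$ with constant $K\ge1$ if, for all admissible $f,\sigma,\delta,x$:

- **(E1)** $\|\mathbb E\hat g-\sigma'(0)\nabla f(x)\|\le K\delta\sqrt{d/k}$.
- **(E2)** $\mathbb E[f(a)+f(a')]\le2f(x)+K(\delta^2+\Lambda\delta^p)$.
- **(E3)** $\mathbb E\|g_0\|^2\le Kd^2/\delta^2$, $\ |\xi_j|\le Kd/s_j(x)$, and $\mathbb E\xi_j^2\le Kd^2/(\delta s_j(x))$.

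Condition (E3) lets the estimate be very noisy in directions normal to a nearby boundary. A rule can therefore explore those costly directions only rarely. The noise is absorbed by the truncated entropy
$$\psi_\delta(s)=\delta\big(s\log(s/\delta)-s+\delta\big)\quad(0<s\le\delta),\qquad\psi_\delta(s)=0\quad(s\ge\delta).$$
This function is convex, non-increasing and continuously differentiable. Unlike a barrier, it is bounded, with $0\le\psi_\delta\le\delta^2$. This is why no factor $\log T$ appears. The epoch schedule below follows Hazan and Kale (2014).

> **Algorithm 1**
>
> **Input:** an exploration rule, a horizon $T$, and a target scale $\delta_*$.
>
> **Initialize:** $z=0$ and $\delta=\sqrt{k/d}/(4K)$.
>
> **While** $\delta\ge\delta_*$:
>
> 1. Set $\eta=\delta^4/(dk)$, $\ n=\lceil16/(\alpha l_0\eta)\rceil$, and $\mathcal R(x)=\frac12\|x-z\|^2+\sum_{j=1}^m\psi_\delta(s_j(x))$.
> 2. For $t=1,\dots,n$, let $x_t$ minimize $\mathcal R(x)+\eta\sum_{i<t}\langle\hat g_i,x\rangle$ over $\mathcal A_\delta$. Run the rule at $(\delta,x_t)$ to obtain $\hat g_t$.
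> 3. Set $z\leftarrow\frac1n\sum_tx_t$ and $\delta\leftarrow\delta/2$.
>
> Play $(z,z)$ in all remaining rounds and **output** $\hat a=z$.

### 2.2 Main Results: Minimax Regret

**Theorem 4 (one coordinate).** For every convex body $\mathcal A$,
$$R_T^*(\mathcal A,1)\asymp_{\mathcal A}\begin{cases}T^{1/2}&\text{if $\mathcal A$ is a product of intervals},\\ T^{3/5}&\text{otherwise.}\end{cases}$$

**Theorem 5 ($k$ coordinates).**

1. For every $\mathcal A$ and $k$, we have $T^{1/2}\lesssim R_T^*(\mathcal A,k)\lesssim_{\mathcal A}T^{3/5}$.
2. Let $\mathcal A$ be a polytope. If every edge has a $k$-sparse direction, then $R_T^*(\mathcal A,k)\asymp_{\mathcal A}T^{1/2}$. Otherwise $R_T^*(\mathcal A,k)\asymp_{\mathcal A}T^{3/5}$.
3. If $k\ge2$ and $\mathcal A$ is $p$-smooth, then $R_T^*(\mathcal A,k)\lesssim_{\mathcal A}T^{(4-p)/(6-p)}$. For $2\le k<d$, this is the exact order for almost every rotation of the unit $\ell_p$ ball.

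For example, a box cut by $k-1$ linear inequalities has regret of order $\sqrt T$, because at least $d-k$ coordinates are constant on each edge. A generically rotated cube has regret of order $T^{3/5}$ even for $k=d-1$.

**Theorem 6 (dependence on the dimension).**

1. On the Euclidean ball,
$$R_T^*(\mathbb B,k)\asymp\min\Big\{T,\ d^{3/2}\sqrt{T/k}+\mathbf 1_{\{k=1\}}\,d^{4/5}T^{3/5}\Big\}.$$
2. If $\rho\le1/4$ and $k\le d/2$, then over the bodies in Assumption 1,
$$\sup_{\mathcal A}R_T^*(\mathcal A,k)\asymp\min\Big\{T,\ d^{3/2}\sqrt{T/k}+d\,k^{-1/5}T^{3/5}\Big\}.$$

## 3 Regret Analysis

This section proves the upper bounds, and Section 5 proves the lower bounds. All lemmas are proved in the appendix.

### 3.1 Gradient Estimation

The rules are built from the spherical estimator of Flaxman et al. (2005), restricted to a subspace. Let $V\ne\{0\}$ be a subspace of $k$-sparse vectors, and suppose $c+r(\mathbb B\cap V)\subset\mathcal A$. The *probe* with center $c$, space $V$ and radius $r$ draws $u$ uniformly from the unit sphere of $V$, plays $(c,c+ru)$, and returns
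$$G=\frac{\dim V}{r}\,\mathbf 1\{c\text{ wins}\}\,u.$$

**Lemma 7.** Let $x\in\mathcal A$, $r\le\delta$ and $\|c-x\|\le M\delta$. Then
$$\mathbb E_u[f(c)+f(c+ru)]\le2f(x)+2\langle\nabla f(x),c-x\rangle+\beta(1+M^2)\delta^2.\tag{1}$$
If $(c,V)$ is random and $\mathbb EP_V=\lambda Q$ for an orthogonal projection $Q$, then
$$\|\mathbb E[G/\lambda]-\sigma'(0)Q\nabla f(x)\|\lesssim(1+M)\delta/\sqrt\lambda.\tag{2}$$

By (1), only the mean displacement of the center has a first-order cost. The next lemma shows how small this cost can be made.

**Lemma 8.** The following exploration rules exist.

| | Body | Sparsity | Price $(\Lambda,p)$ | $K$ and $m$ depend on |
|---|---|---|---|---|
| (a) | any | $k\ge1$ | $(1,1)$ | model constants |
| (b) | $\mathbb B$ | $k=1$ | $(d^{-1/2},1)$ | model constants |
| (c) | $p$-smooth | $k\ge2$ | $(1,p)$ | model constants and $H$ |
| (d) | polytope with $k$-sparse edges | $k\ge1$ | $(0,2)$ | model constants and $\mathcal A$ |

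### 3.2 Regret Bound with Bregman Divergence

Write $D_{\mathcal R}(y,x)=\mathcal R(y)-\mathcal R(x)-\langle\nabla\mathcal R(x),y-x\rangle$.

**Lemma 9.** In any epoch, let $\hat g$ be the output of the rule at $x\in\mathcal A_\delta$. Then
$$\mathbb E\sup_{y\in\mathcal A_\delta}\big\{\eta\langle\hat g,x-y\rangle-D_{\mathcal R}(y,x)\big\}\le(m+1)K\eta^2d^2/\delta^2.$$

**Lemma 10.** There is $C_0\ge1$, depending only on the model constants, with the following property. If $\delta_*\ge C_0(dk/T)^{1/4}$, then the epochs of Algorithm 1 take at most $T$ rounds, and
$$\mathbb E\Delta(\hat a)\lesssim\frac dk\delta_*^2,\qquad\mathrm{Reg}_T\lesssim\frac dkT\delta_*^2+\Lambda dk\,\delta_*^{p-4}.$$
Here the hidden factors also depend on $K$ and $m$.

**[Proof of the upper bounds in Theorems 4–6]** Apply Lemma 10 with
$$\delta_*=\max\big\{C_0(dk/T)^{1/4},\ (\Lambda k^2/T)^{1/(6-p)}\big\}.$$
The second term in its regret bound is then at most the first. Hence
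$$\mathrm{Reg}_T\lesssim d^{3/2}\sqrt{T/k}+\frac{dT}{k}\Big(\frac{\Lambda k^2}{T}\Big)^{2/(6-p)}.$$
For the four rules of Lemma 8, the last term is, respectively,
$$dk^{-1/5}T^{3/5},\qquad d^{4/5}T^{3/5},\qquad\text{at most }dT^{(4-p)/(6-p)},\qquad 0.$$
A box has $1$-sparse edges, the ball is $2$-smooth with $H=1/2$, and every algorithm has regret at most $4LT$. All the stated upper bounds follow. ∎

## 4 Convergence Rate in Convex Optimization

With unrestricted duels, averaging the actions of a regret-optimal algorithm gives a nearly optimal error (Kumagai, 2017). The next two theorems show that this fails for sparse duels. First, the minimax error does not depend on the shape of the boundary.

**Theorem 11.** For every $\mathcal A$ and $k$,
$$E_T^*(\mathcal A,k)\asymp\min\big\{1,\ d^{3/2}/\sqrt{kT}\big\}.$$

In particular, $1$-sparse duels cannot improve on the factor $d^{3/2}$ that appears in coordinate descent. Second, on a body that is not a box, no algorithm with $1$-sparse duels is optimal for both criteria.

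**Theorem 12.** Let $k=1$, and suppose $\mathcal A$ is not a product of intervals. Every algorithm with worst-case regret $R$ and worst-case error $\varepsilon$ satisfies
$$R\gtrsim_{\mathcal A}\varepsilon^{-3/2}.$$
Conversely, for each $\varepsilon\in[T^{-1/2},T^{-2/5}]$, Algorithm 1 can be tuned to have error $\lesssim_{\mathcal A}\varepsilon$ and regret $\lesssim_{\mathcal A}\varepsilon^{-3/2}$.

Thus optimal regret forces error $\Omega(T^{-2/5})$, while the optimal error $T^{-1/2}$ forces regret $\Omega(T^{3/4})$.

**[Proof of the upper bounds in Theorems 11 and 12]** Use Lemma 10 with rule (a). For Theorem 11, take $\delta_*=C_0(dk/T)^{1/4}$ and note that $\Delta\le2L$. For Theorem 12, take $\delta_*=C_0d^{1/4}\sqrt\varepsilon$ and note that $T\varepsilon\le\varepsilon^{-3/2}$. ∎

## 5 Lower Bound

Fix an algorithm that uses $k$-sparse duels. Let $R$ and $\varepsilon$ be its worst-case regret and error. All the lower bounds come from one family of costs, built on the following data.

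**Definition 13.** A *configuration* with constant $M\ge1$ consists of a point $x\in\mathcal A$, a vector $\nu$ with $\|\nu\|\le1$, a subspace $W\perp\nu$, and orthonormal vectors $u_1,\dots,u_N$, such that:

1. The *height* $\tau(z)=\langle\nu,z-x\rangle$ is nonnegative on $\mathcal A$.
2. For each $v\in W$ with $\|v\|\le1/M$, some $y\in\mathcal A$ satisfies $\|y-x-v\|\le M\|v\|^2$.
3. $W\subset\mathrm{span}(u_1,\dots,u_N)$ and $\dim W\ge N/M$.

Put $\bar\alpha=(\alpha+\beta)/2$ and $w=(\beta-\alpha)/2$. For $0<h\le N^{-1/2}$ and $\theta\in\{-1,1\}^N$, define
$$f_\theta(z)=\frac{\bar\alpha}2\|z-x\|^2+w\,\tau(z)-wh^2\sum_{i=1}^N\theta_i\sin\frac{\langle u_i,z-x\rangle}{h}.$$
Expectations in this section include a uniformly random $\theta$. We measure the information collected by
$$\mathcal I=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\min\big\{h^2,\langle u_i,a_t-a_t'\rangle^2\big\}.$$

**Lemma 14.** Each $f_\theta$ satisfies Assumption 2, and
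$$\mathbb E\sum_{t=1}^T\big(\tau(a_t)+\tau(a_t')\big)\le R/w+TNh^2.\tag{3}$$
Moreover, there are $c_1,c_2>0$, depending only on $M$ and the model constants, such that
$$\min\{\varepsilon,R/(2T)\}\le c_1Nh^2\quad\Longrightarrow\quad\mathcal I\ge c_2N/h^2.\tag{4}$$

The regret is therefore large whenever informative duels must have large height.

**Lemma 15.** Suppose that, for some $\Gamma>0$ and $p\in[1,2]$, every $k$-sparse duel in $\mathcal A$ satisfies
$$\sum_{i=1}^N|\langle u_i,a-a'\rangle|^p\le\Gamma\big(\tau(a)+\tau(a')\big).\tag{5}$$
Let $h_*=\min\{N^{-1/2},(c_2/(2\Gamma T))^{1/(6-p)}\}$. Then, with factors that also depend on $M$,
$$R\gtrsim TNh_*^2\asymp\min\big\{T,\ NT(\Gamma T)^{-2/(6-p)}\big\}.\tag{6}$$
If $\varepsilon\le c_1Nh^2$ for some $h\in(0,h_*]$, then also $R\gtrsim Nh^{p-4}/\Gamma$.

**[Proof of the lower bounds in Theorems 4–6, 11 and 12]** We choose a configuration for each case.

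*Step 1: every body.* Take $x=\nu=0$, $W=\mathbb R^d$, $u_i=e_i$ and $M=1/\rho$. Sparsity gives $\mathcal I\le Tkh^2$. For $h^2=\min\{1/d,\sqrt{c_2d/(2kT)}\}$, the conclusion of (4) is false. Hence
$$\min\{\varepsilon,R/(2T)\}\gtrsim\min\{1,d^{3/2}/\sqrt{kT}\}.$$
This gives Theorem 11, all the $\sqrt T$ lower bounds, and the term $d^{3/2}\sqrt{T/k}$ in Theorem 6.

*Step 2: bodies other than boxes, $k=1$.* Call $x\in\partial\mathcal A$ a *contact point* if $x+r\nu+r\mathbb B\subset\mathcal A$ for some $r>0$ and some unit vector $\nu$. A boundary point nearest to a given interior point is a contact point. Contact points are therefore dense in $\partial\mathcal A$.

Any hyperplane supporting $\mathcal A$ at a contact point also supports the inscribed ball, so $\tau\ge0$ on $\mathcal A$. For $v\perp\nu$ with $\|v\|\le r$, that ball contains the point
$$y=x+v+(\|v\|^2/r)\,\nu.\tag{7}$$

Suppose that $\nu\in\{\pm e_1,\dots,\pm e_d\}$ at every contact point. Then all contact points lie on the boundary of the smallest axis-parallel box $\mathcal Q\supset\mathcal A$. By density, $\partial\mathcal A\subset\partial\mathcal Q$. Each ray from the origin meets each of these two boundaries exactly once, so $\mathcal A=\mathcal Q$.

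Thus, if $\mathcal A$ is not a box, some contact point has $\nu_i\nu_j\ne0$ with $i\ne j$. Take $N=1$, let $u_1$ be the unit vector along $\nu_je_i-\nu_ie_j$, and let $W=\mathbb Ru_1$. By (7), this is a configuration with $M=1/r$. Every $1$-sparse $v$ satisfies
$$|\langle u_1,v\rangle|\le|\langle\nu,v\rangle|/\min\{|\nu_i|,|\nu_j|\}.$$
Since $|\langle\nu,a-a'\rangle|\le\tau(a)+\tau(a')$, condition (5) holds with $p=1$. Now (6) gives $R\gtrsim_{\mathcal A}T^{3/5}$, which completes Theorem 4.

For Theorem 12, note that $\varepsilon>0$ by Step 1. If $\varepsilon\le c_1h_*^2$, apply the last claim of Lemma 15 with $h=\sqrt{\varepsilon/c_1}$. Otherwise $\varepsilon\gtrsim_{\mathcal A}T^{-2/5}$, and so $R\gtrsim_{\mathcal A}T^{3/5}\gtrsim_{\mathcal A}\varepsilon^{-3/2}$.

*Step 3: polytopes and $\ell_p$ balls.* We again take $N=1$ and $W=\mathbb Ru$, now with a unit vector $u=u_1$ that is not $k$-sparse. The $k$-sparse unit vectors form a compact set that avoids $\pm u$. Hence $\|v\|\lesssim_{\mathcal A}\|P_{u^\perp}v\|$ for all $k$-sparse $v$. It follows that (5) holds, with $\Gamma$ depending on $\mathcal A$, as soon as
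$$\|P_{u^\perp}(z-x)\|^p\lesssim_{\mathcal A}\tau(z)\qquad(z\in\mathcal A).\tag{8}$$

Suppose a polytope has an edge whose direction $u$ is not $k$-sparse. Let $x$ be the midpoint of the edge. Choose a unit vector $\nu$ so that $\tau\ge0$ on $\mathcal A$, with equality exactly on the edge. Condition 2 of Definition 13 holds with $y=x+v$. Inequality (8) with $p=1$ holds at the finitely many vertices, and by convexity on all of $\mathcal A$. Thus (6) gives Theorem 5(2).

For the $\ell_p$ ball, work first in its own coordinates, and take
$$x=2^{-1/p}(e_1+e_2),\qquad\nu=-(e_1+e_2)/\sqrt2,\qquad u=(e_1-e_2)/\sqrt2.$$
The curve $|z_1|^p+|z_2|^p=1$ is smooth at $x$ with tangent $u$, which gives condition 2. By convexity, $|z_1|^p+|z_2|^p\ge1-c_p\tau(z)$ with $c_p=p\,2^{1/p-1/2}$. On the ball we therefore have $\sum_{i\ge3}|z_i|^p\le c_p\tau(z)$, and in particular $0\le\tau\le2$. Consequently
$$\|P_{u^\perp}(z-x)\|^p\le\tau(z)^p+\sum_{i\ge3}|z_i|^p\le(2+c_p)\tau(z).$$
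These properties are preserved by rotations, and almost every rotation sends $u$ to a vector with no zero coordinate. Thus (6) gives Theorem 5(3).

*Step 4: the Euclidean ball, $k=1$.* Take $\nu=(1,\dots,1)/\sqrt d$, $x=-\nu$, $W=\nu^\perp$, and $u_i=e_i$ for $i\le d$. By (7) with $r=1$, this is a configuration with $M=2$. A $1$-sparse $v$ has $\|v\|_1=\sqrt d\,|\langle\nu,v\rangle|$, so (5) holds with $p=1$ and $\Gamma=\sqrt d$. Now (6) gives $R\gtrsim\min\{T,d^{4/5}T^{3/5}\}$. Together with Step 1, this proves Theorem 6(1).

*Step 5: the worst body.* We use the $\ell_1$ case of Dvoretzky's theorem (Figiel et al., 1977). It states that for each $b<\sqrt{2/\pi}$ there is $c>0$ such that every $\mathbb R^d$ has a subspace $W$ with $\dim W\ge cd$ and
$$\|y\|_1\ge b\sqrt d\,\|y\|\qquad(y\in W).$$
(When $cd\le1$, the line through $(1,\dots,1)$ serves.) Take $b=3/4$.

Let $y\in W$ be a unit vector, and let $S$ be a set of at most $d/2$ coordinates. Then $\frac34\sqrt d\le\sqrt{d/2}+\sqrt d\,\|y_{S^c}\|$, so $\|y_{S^c}\|\ge1/25$. A unit vector $v$ supported on $S$ therefore has $\langle v,y\rangle^2\le1-1/625$. Hence
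$$\|v\|\le25\|P_{W^\perp}v\|\qquad\text{for all $k$-sparse $v$.}$$

Since $e_1\notin W$, there is a unit vector $\nu\perp W$. Put $x=-\nu/2$ and
$$\mathcal A=\mathrm{conv}\Big(\tfrac14\mathbb B\ \cup\ \big(x+\tfrac12(\mathbb B\cap W)\big)\Big).$$
Then $\frac14\mathbb B\subset\mathcal A\subset\mathbb B$. The inequality $\|P_{W^\perp}(z-x)\|\le3\tau(z)$ holds on both generating sets, and hence on $\mathcal A$. With $u_i=e_i$ for $i\le d$, we obtain a configuration with $M=\max\{2,1/c\}$. Every $k$-sparse duel satisfies
$$\|a-a'\|_1\le\sqrt k\,\|a-a'\|\le75\sqrt k\,\big(\tau(a)+\tau(a')\big).$$
Now (6) gives $R\gtrsim\min\{T,dk^{-1/5}T^{3/5}\}$. Together with Step 1, this proves Theorem 6(2). ∎

These bounds also limit an observation of Kumagai (2017), that reducing two noisy values to their order costs almost nothing in regret. Suppose the learner sees $f(a)$ and $f(a')$ separately, with independent Gaussian noise. It can simulate any duel in two rounds, so it achieves regret $O(\sqrt{T\log T})$ even if every pair is $1$-sparse. If it sees only the order of the two values, Theorem 4 forces regret $\Omega(T^{3/5})$ on every body except a box.

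## 6 Conclusion

We have shown that the $\sqrt T$ regret of the continuous dueling bandit depends on being able to compare actions along the boundary. One coordinate per duel suffices only for boxes. Two suffice for smooth bodies. A polytope needs as many coordinates as its densest edge. The optimization error is unaffected by these distinctions, and for one coordinate we determined its exact trade-off with regret.

Three questions remain. For $2\le k<d$, we have not classified all convex bodies. For $k>d/2$, we have not determined the dimension dependence of the worst body. We have also not optimized the dependence on $\rho$ or on $\beta/\alpha$.

## References

- Akhavan, A., Pontil, M. and Tsybakov, A. B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*.
- Bakhtiari, A., Jamieson, K., Lattimore, T. and Ratliff, L. (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
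- Bartók, G., Foster, D., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39.
- Figiel, T., Lindenstrauss, J. and Milman, V. (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.* 139.
- Flaxman, A., Kalai, A. and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.
- Graßhoff, U., Großmann, H., Holling, H. and Schwabe, R. (2003). Optimal paired comparison designs for first-order interactions. *Statistics* 37.
- Hazan, E. and Kale, S. (2014). Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR* 15.
- Hazan, E. and Levy, K. (2014). Bandit convex optimization: towards tight bounds. *NIPS*.
- Jamieson, K., Nowak, R. and Recht, B. (2012). Query complexity of derivative-free optimization. *NIPS*.
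- Kirschner, J., Lattimore, T. and Krause, A. (2020). Information directed sampling for linear partial monitoring. arXiv:2002.11182.
- Kirschner, J., Lattimore, T. and Krause, A. (2023). Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. arXiv:2302.03683.
- Kumagai, W. (2017). Regret analysis for continuous dueling bandit. *NIPS*. arXiv:1711.07693.
- Lattimore, T. (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.
- Lewis, R. M. and Torczon, V. (2000). Pattern search methods for linearly constrained minimization. *SIAM J. Optim.* 10.
- Lu, Y., Jadav, H., Pedramfar, M., Singh, R. and Aggarwal, V. (2026). Online convex optimization with dueling feedback. arXiv:2608.15050.
- Matsui, K., Kumagai, W. and Kanamori, T. (2014). Parallel distributed block coordinate descent methods based on pairwise comparison oracle. arXiv:1409.3912.
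- Necoara, I., Nesterov, Y. and Glineur, F. (2017). Random block coordinate descent methods for linearly constrained optimization over networks. *J. Optim. Theory Appl.* 173.
- Rajaraman, N. and Han, Y. (2026). The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
- Saha, A., Koren, T. and Mansour, Y. (2022). Dueling convex optimization with general preferences. arXiv:2210.02562.
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Tseng, P. and Yun, S. (2009). Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *J. Optim. Theory Appl.* 140.
- Yue, Y. and Joachims, T. (2009). Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*.

## Appendix: Technical Proofs

**[Proof of Lemma 7]** Inequality (1) follows from $\beta$-smoothness at $x$ and $\mathbb Eu=0$.

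For (2), fix $(c,V)$ and let $v$ be uniform on $\mathbb B\cap V$. The divergence theorem in $V$ gives
$$\mathbb E[G\mid c,V]=P_V\,\mathbb E_v\big[\sigma'(f(c+rv)-f(c))\,\nabla f(c+rv)\big]=P_V\big(\sigma'(0)\nabla f(x)+e\big),$$
where $\|e\|\le B_2L^2\delta+L_0\beta(1+M)\delta$. For any unit vector $y$,
$$\mathbb E\langle y,P_Ve\rangle\le\sup\|e\|\cdot\big(\mathbb E\|P_Vy\|^2\big)^{1/2}\le\sqrt\lambda\,\sup\|e\|.$$
Averaging over $(c,V)$ and dividing by $\lambda$ proves (2). ∎

**[Proof of Lemma 8]** For a set $S$ of coordinates, let $\mathbb R^S$ be the space of vectors supported on $S$. A *block estimate* is the vector $(d/k)G$, where $G$ comes from a probe with $V=\mathbb R^S$ and $S$ is a uniformly random $k$-set. Here $\mathbb EP_V=(k/d)I$. By (2), a block estimate satisfies (E1) whenever its radius $r$ is at most $\delta$ and its center is within $O(\delta)$ of $x$. Its norm is at most $d/r$.

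*(a)* Take $m=0$, and return a block estimate with center $(1-\delta)x$ and radius $\rho\delta$. The probe is feasible because $(1-\delta)x+\delta\rho\mathbb B\subset\mathcal A$. Inequality (1) gives price $(1,1)$.

*(b)* Take $m=0$, and return a block estimate with radius $\delta$. When $S=\{i\}$, the center $c$ is $x$ with its $i$th coordinate replaced by $\mathrm{sgn}(x_i)(|x_i|-\delta)_+$. The probe is feasible because
$$\|c\pm\delta e_i\|^2\le\|x\|^2+\delta^2\le(1-\delta^2)^2+\delta^2\le1.$$
Also $\mathbb E\langle\nabla f(x),c-x\rangle\le\delta\|\nabla f(x)\|_1/d\le L\delta/\sqrt d$. Inequality (1) gives price $(d^{-1/2},1)$.

*(c)* Use the single slack $s=1-\gamma$. If $s(x)>\delta/2$, return a block estimate with center $x$ and radius $\rho\delta/2$. This is feasible and satisfies (E1)–(E3).

Otherwise put
$$b=x/\gamma(x),\qquad\nu=\nabla\gamma(x)/\|\nabla\gamma(x)\|,\qquad\pi=s(x)/\delta\in(0,1/2].$$
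By homogeneity, $\nabla\gamma(b)=\nabla\gamma(x)$ and $\langle\nabla\gamma(b),b\rangle=1$. Hence $\|\nabla\gamma(x)\|\ge1$. The rule has two branches.

With probability $\pi$, compute a block estimate $g'$ with center $(1-\delta)b$ and radius $\rho\delta$. Return $\pi^{-1}\nu\nu^\top g'$. This vector has the form $\xi\nabla s(x)$, with
$$|\xi|\le\frac d{\rho\,s(x)},\qquad\mathbb E\xi^2\le\frac{d^2}{\rho^2\delta\,s(x)}.$$

With probability $1-\pi$, draw a $k$-set $S$ with probability $\|\nu_S\|^2/\binom{d-1}{k-1}$. Let $V=\mathbb R^S\cap\nu^\perp$, which has dimension $k-1$. Probe $V$ with center $b/(1+H\delta^p)$ and radius $\delta/(1+H\delta^p)$. This is feasible by Definition 2. Return
$$g_0=\frac1{1-\pi}\cdot\frac{d-1}{k-1}\,G,$$
whose norm is at most $2d(1+H)/\delta$. This proves (E3).

To verify (E1), put $v_{ij}=\nu_je_i-\nu_ie_j$. Comparing entries shows that
$$\|\nu_S\|^2P_V=\sum_{i<j;\ i,j\in S}v_{ij}v_{ij}^\top,\qquad I-\nu\nu^\top=\sum_{i<j}v_{ij}v_{ij}^\top.$$
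Each pair lies in $\binom{d-2}{k-2}$ sets $S$, so $\mathbb EP_V=\frac{k-1}{d-1}(I-\nu\nu^\top)$. Both centers are within $(2+H)\delta$ of $x$. By (2), the two branches contribute $\sigma'(0)\nu\nu^\top\nabla f(x)$ and $\sigma'(0)(I-\nu\nu^\top)\nabla f(x)$ to $\mathbb E\hat g$, each up to an error $O(\delta\sqrt{d/k})$. This proves (E1).

Finally, $\pi(1-\delta)b+(1-\pi)b=x$. The mean center is therefore within $H\delta^p$ of $x$, and (1) gives price $(1,p)$.

*(d)* In this part, all constants may depend on $\mathcal A$. Use one affine slack $s_j$ for each facet, with $s_j=0$ on the facet and $s_j(0)=1$.

By barycentric subdivision, there is a chain of faces $F_0\subset\dots\subset F_d=\mathcal A$ with $\dim F_l=l$ such that $x=\sum_{l=0}^d\lambda_lb_l$ is a convex combination of their centroids $b_l$. Since $x$ is interior, $\lambda_d>0$. For $1\le i\le d$, put
$$\mu_i=\sum_{l\ge i}\lambda_l,\qquad y_i=\mu_i^{-1}\sum_{l\ge i}\lambda_lb_l.$$

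For each chain, fix a unit edge direction $v_i$ of $F_i$ that is not parallel to $F_{i-1}$. Then $v_1,\dots,v_i$ is a basis of the space parallel to $F_i$. Let $v_1^*,\dots,v_d^*$ be the basis dual to $v_1,\dots,v_d$. There are finitely many chains, so some $r\in(0,1]$ depending only on $\mathcal A$ satisfies $b_l\pm rv_i\in\mathcal A$ for all $l\ge i$. Hence $y_i\pm rv_i\in\mathcal A$.

Define
$$\pi_i=\frac{\min\{1,\mu_i/\delta\}}{2d},\qquad\pi_0=1-\sum_{i\ge1}\pi_i\ge\frac12,\qquad t_i=\frac{d\pi_i\delta}{\pi_0}\le\min\{\delta,\mu_i\}.$$
With probability $\pi_i$, for $i\ge1$, probe the line $\mathbb Rv_i$ with center $c_i=(1-\delta)x+\delta y_i$ and radius $r\delta$. Return $\pi_i^{-1}\langle G,v_i\rangle v_i^*$. With probability $\pi_0$, play $(c_0,c_0)$ and return $0$, where
$$c_0=\frac1d\sum_{i=1}^d\big(x-t_i(y_i-x)\big).$$
Because $t_i\le\mu_i$, each point $x-t_i(y_i-x)$ is a convex combination of the $b_l$. Hence $c_0\in\mathcal A$.

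All centers are within $2\delta$ of $x$, and $\sum_{i\ge0}\pi_ic_i=x$. Inequality (1), with radius $0$ for $c_0$, gives price $(0,2)$. Applying (2) to each line and using $\sum_iv_i^*v_i^\top=I$ gives (E1).

It remains to check (E3). Let $J_i$ index the facets that contain $F_{i-1}$. Their hyperplanes intersect in the affine hull of $F_{i-1}$, and $v_i^*$ is orthogonal to that face. Thus $v_i^*$ is a linear combination of $\{\nabla s_j:j\in J_i\}$, with bounded coefficients. For $j\in J_i$, we have $s_j(x)=\mu_is_j(y_i)=O(\mu_i)$.

In branch $i$, the coefficient of $\nabla s_j$ in the output is $O(1/(\pi_i\delta))=O(1/\min\{\delta,\mu_i\})$. If $s_j(x)>\delta/2$, this is $O(1/\delta)$, and we include the term in $g_0$. Otherwise it is $O(1/s_j(x))$, and
$$\mathbb E\xi_j^2=O\Big(\sum_{i:\,j\in J_i}\frac{\pi_i}{(\pi_i\delta)^2}\Big)=O\Big(\frac1{\delta\,s_j(x)}\Big).\qquad∎$$

**[Proof of Lemma 9]** Each $\psi_\delta\circ s_j$ is convex, because $s_j$ is concave and $\psi_\delta$ is convex and non-increasing. It therefore contributes a nonnegative amount to $D_{\mathcal R}(y,x)$.

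Fix $j$ with $s:=s_j(x)\le\delta/2$, and put $q=\langle\nabla s_j(x),y-x\rangle$. Concavity gives $0<s_j(y)\le s+q$. The contribution of this slack is therefore at least
$$\phi(q)=\psi_\delta(s+q)-\psi_\delta(s)-\psi_\delta'(s)q.$$
On $(0,2s)$ we have $\psi_\delta''\ge\delta/(2s)$. Hence $\phi(q)\ge\delta q^2/(4s)$ for $|q|\le s$. By convexity, $\phi(q)\ge\delta q/4$ for $q\ge s$.

Since $s\ge\delta^2$ and $\delta\le1/(4K)$, condition (E3) gives $\eta|\xi_j|\le K\delta^2\le\delta/4$. In both ranges of $q$, it follows that
$$\eta|\xi_jq|-\phi(q)\le\eta^2\xi_j^2s/\delta.$$
The quadratic part of $\mathcal R$ gives $\eta\langle g_0,x-y\rangle-\frac12\|y-x\|^2\le\frac12\eta^2\|g_0\|^2$. These bounds do not depend on $y$. Summing them and applying (E3) proves the lemma. ∎

**[Proof of Lemma 10]** An epoch has length $n\asymp dk/\delta^4$. The lengths grow geometrically, so their sum is $\lesssim dk/\delta_*^4$. This is at most $T$ if $C_0$ is large enough.

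Consider one epoch, condition on its starting point $z$, and put $\zeta=\delta^2d/k$. Let $\Phi_t=\mathcal R+\eta\sum_{i<t}\langle\hat g_i,\cdot\rangle$, and let $S_t$ be the supremum in Lemma 9 at $x_t$. Optimality of $x_t$ gives $\Phi_t(y)\ge\Phi_t(x_t)+D_{\mathcal R}(y,x_t)$ on $\mathcal A_\delta$. Hence
$$\min\Phi_{t+1}\ge\min\Phi_t+\eta\langle\hat g_t,x_t\rangle-S_t.$$
Summing over $t$ and using $\mathcal R\ge0$, we obtain
$$\eta\sum_{t=1}^n\langle\hat g_t,x_t-y\rangle\le\mathcal R(y)+\sum_{t=1}^nS_t\qquad(y\in\mathcal A_\delta).\tag{9}$$

Take $y=(1-\delta^2)a^*$. Strong convexity gives $\|z-a^*\|^2\le2\Delta(z)/\alpha$, so
$$\mathcal R(y)\le2\Delta(z)/\alpha+(m+1)\delta^2.$$
Lemma 9 gives $\mathbb ES_t\le(m+1)K\eta\zeta$. By (E1) and strong convexity, the conditional expectation of $\langle\hat g_t,x_t-y\rangle$ is at least
$$\sigma'(0)\Big(\Delta(x_t)-L\delta^2+\frac\alpha2\|x_t-y\|^2\Big)-K\sqrt\zeta\,\|x_t-y\|\ \ge\ l_0\Delta(x_t)-L_0L\delta^2-\frac{K^2\zeta}{2\alpha l_0}.$$
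Take expectations in (9) and divide by $l_0\eta n\ge16/\alpha$. Since $\delta^2\le\zeta$, there is a constant $C$, depending on $K$, $m$ and the model constants, such that
$$\frac1n\,\mathbb E\sum_{t=1}^n\Delta(x_t)\le\frac18\Delta(z)+C\zeta.\tag{10}$$

Let $C_1=\max\{8C,16K^2L\}$. We claim that $\mathbb E\Delta(z)\le C_1\delta^2d/k$ each time the loop condition is tested. Initially this holds because $\Delta(0)\le L$. If it holds before an epoch, the expectation of the right side of (10) is at most $C_1\zeta/4$. By convexity of $f$, the claim then holds again after $z$ is updated and $\delta$ is halved.

At exit $\delta<\delta_*$, which proves the error bound. It also shows that the remaining rounds have regret $\lesssim T\delta_*^2d/k$. By (10) and (E2), an epoch has regret
$$\lesssim n(\zeta+\Lambda\delta^p)\lesssim d^2\delta^{-2}+\Lambda dk\,\delta^{p-4}.$$
The sum over epochs is $\lesssim d^2\delta_*^{-2}+\Lambda dk\,\delta_*^{p-4}$. Finally, $d^2\delta_*^{-2}\le T\delta_*^2d/k$ because $\delta_*^4\ge dk/T$. ∎

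**[Proof of Lemma 14]** *Admissibility.* The Hessian of $f_\theta$ differs from $\bar\alpha I$ by at most $w$ in operator norm. On $\mathcal A$,
$$\|\nabla f_\theta\|\le2\bar\alpha+w+wh\sqrt N\le2\beta\le L.$$
Thus Assumption 2 holds. The oscillation of $f_\theta$ on $\mathcal A$ is at most $2\bar\alpha+4w\le2L-2\bar\alpha$. By Assumption 3, all win probabilities therefore lie in $[2\bar\alpha l_0,1-2\bar\alpha l_0]$.

*Height.* Since $f_\theta(x)=0$ and $|\sin s|\le|s|$,
$$\Delta(z)\ge f_\theta(z)\ge w\tau(z)+\frac{\bar\alpha}2\|z-x\|^2-wh\sqrt N\|z-x\|\ge w\tau(z)-\frac{w^2Nh^2}{2\bar\alpha}.$$
As $w\le\bar\alpha$, this gives $\tau(z)\le\Delta(z)/w+Nh^2/2$. Summing over the $2T$ actions proves (3).

*Minimum value.* Put
$$\vartheta=\sum_i\theta_iu_i,\qquad\kappa=\frac w{4wM+4\beta},\qquad v=\kappa hP_W\vartheta.$$
Then $\|v\|\le\kappa\le1/M$. Let $y$ be the point given by condition 2 of Definition 13, so that $\|y-x\|\le2\|v\|$. The gradient $\nabla f_\theta(x)=w(\nu-h\vartheta)$ has norm at most $2w$. Its inner product with $v$ is $-w\|v\|^2/\kappa$. By smoothness,
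$$f_\theta(y)\le\Big(-\frac w\kappa+2wM+2\beta\Big)\|v\|^2=-\frac{w\kappa}2h^2\|P_W\vartheta\|^2.$$
Also $\mathbb E\|P_W\vartheta\|^2=\sum_i\|P_Wu_i\|^2=\dim W\ge N/M$. With $c_1=w\kappa/(4M)$, we conclude that
$$\mathbb E\min_{\mathcal A}f_\theta\le-2c_1Nh^2.\tag{11}$$

*Information.* Let $\mathbb P_\theta$ be the law of the interaction under $f_\theta$, including the learner's randomness. Let $\theta^i$ be $\theta$ with its $i$th sign reversed. This reversal changes $f_\theta(a)-f_\theta(a')$ by at most
$$4wh\min\{h,|\langle u_i,a-a'\rangle|\}.$$
The link is $L_0$-Lipschitz, and the win probabilities are bounded away from $0$ and $1$. Bernoulli laws with means $q$ and $q'$ have divergence at most $(q-q')^2/(q'(1-q'))$. The chain rule therefore gives
$$\sum_{i=1}^N\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^i})\lesssim h^2\mathcal I.$$

Let $a\in\mathcal A$ be any action computed from the interaction, possibly with further randomness. Pairing $\theta$ with $\theta^i$, and then applying the Pinsker and Cauchy–Schwarz inequalities, we get
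$$\sum_i\mathbb E\Big[\theta_i\sin\frac{\langle u_i,a-x\rangle}h\Big]\le\sum_i\mathbb E_\theta\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})\lesssim h\sqrt{N\mathcal I}.$$
The first two terms of $f_\theta(a)$ are nonnegative. Together with (11), this gives
$$\mathbb E\Delta(a)\ge2c_1Nh^2-Ch^3\sqrt{N\mathcal I},$$
where $C$ depends only on the model constants.

The output $\hat a$ has $\mathbb E\Delta\le\varepsilon$. An action drawn uniformly from the $2T$ played actions has $\mathbb E\Delta\le R/(2T)$. If either bound is at most $c_1Nh^2$, then $\mathcal I\ge(c_1/C)^2N/h^2$. This proves (4). ∎

**[Proof of Lemma 15]** Let $0<h\le h_*$, and suppose the hypothesis of (4) holds. Since $\min\{h^2,s^2\}\le h^{2-p}|s|^p$, inequalities (3)–(5) give
$$c_2N/h^2\le\mathcal I\le\Gamma h^{2-p}\big(R/w+TNh^2\big).$$
Because $h\le h_*$, we have $TNh^2\le c_2Nh^{p-4}/(2\Gamma)$. Therefore
$$\frac Rw\ge\frac{c_2Nh^{p-4}}{2\Gamma}\ge TNh^2.\tag{12}$$
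This proves the last claim of the lemma.

For (6), take $h=h_*$. Either $R>2c_1TNh_*^2$, or the hypothesis of (4) holds and (12) gives $R\ge wTNh_*^2$. ∎
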